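# The Value of Adaptivity in Strategic Manpower Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The manpower planning model of Jaillet, Loke and Sim fixes all intakes and promotion rates in advance and minimizes the Aumann–Serrano index of missing organizational targets. We ask how much lower the risk level can be under an arbitrary adaptive policy. As in their model, resignations are independent and follow each period's decisions. Suppose first that dismissal thresholds are imposed in expectation. If any policy attains risk level $k$, then their model attains an explicit level $\Psi(k)$, where $\Gamma k\le\Psi(k)\le\Gamma(k+1/2)$ in normalized units. Under constant attrition, $\Gamma$ is an employee's expected length of service, truncated at the horizon. The function $\Psi$ is the exact worst case for every horizon, retention profile and $k>0$, and polynomial hiring rules of fixed degree do not improve the worst-case factor $\Gamma$. When dismissal thresholds also carry the index, the bound holds with one further term, provided the thresholds are met with a proportional margin. Without a margin, and with general linear targets, the best adaptive risk level is NP-hard to approximate within any constant, even over two periods.

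## 1. Introduction

A manpower plan is written years before it is carried out. In the meantime, the Human Resource (HR) function sees who has resigned and can revise its hiring and promotions. An organization that uses a planning model should therefore know how much of the reported risk is unavoidable and how much comes from deciding early.

We study this question for the model of Jaillet, Loke and Sim (2022), henceforth JLS. Their model tracks employees by grade and time-in-grade and minimizes the largest riskiness index over a set of targets. It is tractable because of a property they call pipeline invariance. To use this property, they fix at the outset the number of newcomers to each grade and the fraction of each cohort that is retained. We call such a schedule a *plan*. A *policy* may instead make every decision depend on the entire history.

In many stochastic systems, static decisions become nearly optimal as the system grows. We show that this fails under the riskiness index, and we determine the largest possible loss when dismissal thresholds are imposed in expectation. With 10% annual attrition and a five-year horizon, the factor $\Gamma$ is about $4.10$. The gap can already reach about $3.43$ for an organization that only keeps its headcount within a narrow band.

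### Literature Review

Markov models of graded organizations, including the accumulation of variance under fixed recruitment, are treated by Bartholomew et al. (1991). Adaptive hiring has mostly been studied under expected cost. Gans and Zhou (2002) obtain hire-up-to policies. Chen et al. (2026) prove that $(s,S)$ policies are optimal for one employee type with binomial turnover, and they point out that recruitment in JLS is fixed in advance.

The criterion in JLS comes from Aumann and Serrano (2008) and Brown and Sim (2009). Bandi and Loke (2018) develop a related pipeline approach for queueing networks. We know of no earlier bound comparing the JLS risk level with that of an optimal policy.

Bounding all policies by a deterministic program in their mean flows is a standard idea (Gallego and van Ryzin 1994, Dean et al. 2008), and we use it here. Bertsimas and Goyal (2010, 2012) bound the loss of static and affine solutions in two-stage problems with exogenous uncertainty. Their results do not cover our criterion or decision-dependent uncertainty.

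Our hardness proof expresses Label Cover through a sum of squares, as in Dinur and Steurer (2014). Related hardness results are known for norm maximization (Brieden 2002) and two-stage robust covering (Feige et al. 2007). Our task is to produce this structure from independent resignations.

### Contributions

1. We give a linear system that bounds the risk level of every policy from below. It also limits the robustness and tail guarantees that any policy can offer (Theorem 1).
2. With dismissal thresholds in expectation, we find the exact worst-case risk level of the JLS model given the adaptive risk level (Theorems 2 and 3). Polynomial hiring rules of fixed degree have the same worst-case factor (Theorem 4).
3. We extend the upper bound to the full model when dismissal thresholds are met with a margin (Theorem 2). Without a margin, no polynomial-time method has a constant-factor guarantee for general linear targets, unless P = NP (Theorem 5).

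### Notation

Let $[N]=\{1,\dots,N\}$ and $x^+=\max\{x,0\}$, with $\inf\emptyset=\infty$. The Kullback–Leibler divergence is $\mathcal D(\mathbb Q\|\mathbb P)$, and $\mathrm{kl}(a\|b)$ is the divergence between Bernoulli laws. For $q\in(0,1]$, the binomial relay function is
$$\rho_q(y)=\log(1-q+qe^y).$$
It is increasing and convex, with $\rho_q(0)=0$ and $\rho_q(y)\ge qy$. It also satisfies $\rho_a\circ\rho_b=\rho_{ab}$. Numbered results of JLS refer to their manuscript *Strategic Manpower Planning under Uncertainty*.

## 2. Adaptive Manpower Planning

There are $T$ periods and $L$ grades. The stock $s_l^{t,\tau}$ counts the employees who at time $t$ have spent $\tau\in\{0,\dots,M\}$ periods in grade $l$. Employees retire after time-in-grade $M$. The initial stocks $s_l^{0,\tau}$ are given nonnegative integers, and the retention probabilities are $q_l^\tau\in(0,1)$ for $\tau\in[M]$.

### HR Decisions

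At the start of period $t$, a policy chooses the newcomers $s_l^{t,0}\ge0$ and the numbers $x_l^{t,\tau}\in[0,s_l^{t-1,\tau-1}]$ kept in grade. These are integers with finite means. They may be randomized and may depend on the whole history.

**Assumption 1.** *Given the history and the decisions of period $t$, the stocks $s_l^{t,\tau}$, $l\in[L]$, $\tau\in[M]$, are independent with laws $\mathrm{Bin}(x_l^{t,\tau},q_l^\tau)$.*

This is the order of events in JLS: a period's decisions are made before its resignations are seen. The number removed from grade $l$ is
$$R_l^t=\sum_{\tau\in[M]}\big(s_l^{t-1,\tau-1}-x_l^{t,\tau}\big).$$
These employees fill the $s_{l+1}^{t,0}$ openings in the next grade, where $s_{L+1}^{t,0}=0$. Any surplus is dismissed, and any shortfall is hired externally.

### Target-Meeting Constraints

An instance has finitely many *stock targets* $j$. Each has a date $t_j\in[T]$ and a violation
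$$z_j=\sum_{l,\tau}u_{jl}^\tau s_l^{t_j,\tau}-U_j .$$
This form includes the headcount, budget, productivity and span-of-control constraints of JLS, with their scaling parameters. The *dismissal thresholds* $F_l^t\ge0$ have violations
$$z_l^t=\big(R_l^t-s_{l+1}^{t,0}-F_l^t\big)/\theta_l^t,\qquad \theta:=\min_{l,t}\theta_l^t>0 .$$

Throughout, we normalize so that
$$u_{jl}^\tau\le1\qquad\text{for all } j,\ l \text{ and }\tau\ge1. \tag{1}$$
This only fixes the unit of risk, since dividing all violations by one constant divides all risk levels by it. Negative coefficients and the coefficients of newcomers are unrestricted.

A policy has *renewal margin* $\beta\in[0,1)$ if
$$\mathbb E R_l^t\le(1-\beta)\big(\mathbb E s_{l+1}^{t,0}+F_l^t\big)\qquad\forall l,t .$$
Margin $0$ means that the thresholds hold in expectation. When $F\equiv0$, margin $\beta$ means that net external hiring supplies at least a share $\beta$ of the expected intake of every grade, and that nobody is removed from the top grade.

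### Decision Criterion

Let $C_k[z]=k\log\mathbb E e^{z/k}$. The riskiness index is $\mu[z]=\inf\{k>0:C_k[z]\le0\}$. It is positively homogeneous, and it is finite when $z$ is bounded and has negative mean.

For $k>0$, we have $\mu[z]\le k$ if and only if $C_k[z]\le0$. In that case, Markov's and Jensen's inequalities give the two guarantees in Proposition 1 of JLS:
$$\mathbb P[z>\phi]\le e^{-\phi/k}\qquad\forall\phi\ge0, \tag{2}$$
$$\mathbb E_{\mathbb Q}z\le k\,\mathcal D(\mathbb Q\|\mathbb P)\qquad\text{whenever }\mathcal D(\mathbb Q\|\mathbb P)<\infty. \tag{3}$$
In particular, a finite index implies $\mathbb Ez\le0$.

### Model Formulation

A plan is a real vector $\boldsymbol d$ in the polyhedron
$$\mathcal P=\big\{\boldsymbol d\ge0:\ d_l^{0,\tau}=s_l^{0,\tau},\ \ d_{L+1}^{t,0}=0,\ \ d_l^{t,\tau}\le d_l^{t-1,\tau-1}\big\}.$$
It admits $d_l^{t,0}$ newcomers and keeps the fraction $p_l^{t,\tau}=d_l^{t,\tau}/d_l^{t-1,\tau-1}$ of each cohort, where $0/0=0$.

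JLS relax integrality. By their Theorem 1, the log-moment generating function of a stock is then evaluated as
$$\Lambda_l^{t,\tau}(y)=\begin{cases}d_l^{t,\tau}\,y&\text{if }t=0\text{ or }\tau=0,\\[2pt] \Lambda_l^{t-1,\tau-1}\big(p_l^{t,\tau}\rho_{q_l^\tau}(y)\big)&\text{otherwise.}\end{cases}$$
At risk level $k$, their stock and dismissal constraints are
$$k\sum_{l,\tau}\Lambda_l^{t_j,\tau}(u_{jl}^\tau/k)\le U_j\qquad\forall j, \tag{4}$$
$$k\theta_l^t\sum_{\tau\in[M]}\Lambda_l^{t-1,\tau-1}\Big(\frac{1-p_l^{t,\tau}}{k\theta_l^t}\Big)\le d_{l+1}^{t,0}+F_l^t\qquad\forall l,t. \tag{5}$$

Define survival probabilities by $\gamma_l^{t,\tau}=1$ if $t=0$ or $\tau=0$, and $\gamma_l^{t,\tau}=\gamma_l^{t-1,\tau-1}q_l^\tau$ otherwise. A plan has mean stocks $\gamma_l^{t,\tau}d_l^{t,\tau}$ and mean removals
$$\bar R_l^t(\boldsymbol d)=\sum_{\tau\in[M]}\gamma_l^{t-1,\tau-1}\big(d_l^{t-1,\tau-1}-d_l^{t,\tau}\big).$$
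It meets the thresholds in expectation if $\bar R_l^t(\boldsymbol d)\le d_{l+1}^{t,0}+F_l^t$ for all $l,t$.

We compare the four risk levels in Table 1. Each is the infimum of the $k>0$ at which all stock targets can be met, with dismissal thresholds treated as shown. The optimal value of the JLS model is $k^*$.

**Table 1. Risk levels**

| | Thresholds in expectation | Thresholds at level $k$ |
|---|---|---|
| Plans | $k_0^*$ | $k^*$ |
| Policies | $k_0^{\rm ad}$ | $k^{\rm ad}$ |

## 3. A Bound on Every Policy

Define the risk-adjusted coefficient
$$c_q(k,u)=\frac kq\,\rho_q(u/k),\qquad c_q(k)=c_q(k,1).$$
The function $\rho_q(y)$ is convex in $y$, is concave in $q$, and vanishes when either is zero. Hence $c_q(k,u)$ is nonincreasing in both $k$ and $q$. For $u\ne0$ and $q<1$, both monotonicities are strict. As $k$ ranges over $(0,\infty)$, $c_q(k)$ decreases continuously from $1/q$ to $1$.

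Let $\mathrm{LP}(k,\beta)$ be the following linear system in $\boldsymbol d\in\mathcal P$:
$$\sum_l u_{jl}^0d_l^{t_j,0}+\sum_{l}\sum_{\tau\ge1}c_{q_l^\tau}(k,u_{jl}^\tau)\,\gamma_l^{t_j,\tau}d_l^{t_j,\tau}\le U_j\qquad\forall j, \tag{6}$$
$$\bar R_l^t(\boldsymbol d)\le(1-\beta)\big(d_{l+1}^{t,0}+F_l^t\big)\qquad\forall l,t. \tag{7}$$
It has $O(LMT)$ variables and charges each target only for the latest round of resignations. Let $k^{\rm LP}$ be the infimum of the $k>0$ for which $\mathrm{LP}(k,0)$ is feasible.

**Theorem 1 (Lower Bound).** *Consider a policy with renewal margin $\beta$, and let $k>0$.*

*(a) Suppose each stock target $j$ satisfies (3) for every $\mathbb Q$ obtained by changing only the retention probabilities of period $t_j$. Then $\mathrm{LP}(k,\beta)$ is feasible. In particular, $k^{\rm LP}\le k_0^{\rm ad}\le k^{\rm ad}$.*

*(b) Suppose each stock target satisfies (2). Then for every $\epsilon>0$, the system $\mathrm{LP}((1+\epsilon)k,\beta)$ is feasible once each $U_j$ is raised by $(1+\epsilon)k\log(1+1/\epsilon)$.*

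*Proof.* (a) Put $d_l^{t,\tau}=\mathbb Es_l^{t,\tau}/\gamma_l^{t,\tau}$. Then $\mathbb Ex_l^{t,\tau}=\gamma_l^{t-1,\tau-1}d_l^{t,\tau}$. It follows that $\boldsymbol d\in\mathcal P$ and $\mathbb ER_l^t=\bar R_l^t(\boldsymbol d)$, which gives (7).

Fix a target $j$. In period $t_j$, replace each $q=q_l^\tau$ by
$$\hat q=\frac{qe^{u/k}}{1-q+qe^{u/k}},\qquad u=u_{jl}^\tau,$$
and call the resulting law $\mathbb Q$. Direct substitution gives $u\hat q-k\,\mathrm{kl}(\hat q\|q)=k\rho_q(u/k)$.

The decisions of period $t_j$ have the same law under $\mathbb P$ and $\mathbb Q$. By the chain rule for the divergence,
$$\mathbb E_{\mathbb Q}z_j-k\mathcal D(\mathbb Q\|\mathbb P)=\sum_lu_{jl}^0d_l^{t_j,0}+\sum_l\sum_{\tau\ge1}\mathbb Ex_l^{t_j,\tau}\;k\rho_{q_l^\tau}(u_{jl}^\tau/k)-U_j .$$
The left side is nonpositive, and this is (6).

(b) By (2), $z_j$ is stochastically dominated by an exponential variable with mean $k$. For $k'=(1+\epsilon)k$, this gives $\mathbb Ee^{z_j/k'}\le1+1/\epsilon$. Hence $z_j-k'\log(1+1/\epsilon)$ has index at most $k'$, and (a) applies. □

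The lower bound therefore applies to the guarantees themselves, however they are established. The shift in (b) does not depend on the size of the workforce.

### Pipeline Comparison

We now turn a solution of the linear system into a plan. For $0<\gamma\le q<1$ and $k>0$, let $\Psi_{q,\gamma}(k)$ be the unique $k'\ge k$ with
$$c_\gamma(k')=c_q(k).$$
Define
$$\Psi(k)=\max_{l\in[L],\,\tau\in[M]}\Psi_{q_l^\tau,\gamma_l^{T,\tau}}(k),\qquad \Gamma=\max_{l\in[L],\,\tau\in[M]}\frac{1-\gamma_l^{T,\tau}}{1-q_l^\tau}. \tag{8}$$
The function $\Psi$ is continuous and increasing, and we extend it to $0$ and $\infty$ by limits. If all retention probabilities equal $q$, then
$$\Gamma=1+q+\dots+q^{\min\{T,M\}-1}.$$

Although $\Psi_{q,\gamma}$ is defined at the coefficient $u=1$, it controls every coefficient allowed by (1).

**Lemma 1.** *Let $k'=\Psi_{q,\gamma}(k)$. Then $c_\gamma(k',u)\le c_q(k,u)$ for all $u\le1$, and*
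$$\frac{1-\gamma}{1-q}\,k\ \le\ k'\ \le\ \frac{1-\gamma}{1-q}\Big(k+\frac12\Big).$$
*Consequently, $\Gamma k\le\Psi(k)\le\Gamma(k+1/2)$.*

*Proof.* The case $\gamma=q$ is immediate. Let $\gamma<q$, so that $k'>k$, and put $G(u)=c_q(k,u)-c_\gamma(k',u)$. Since
$$\partial_uc_q(k,u)=\frac1{q+(1-q)e^{-u/k}},$$
the derivative $G'(u)$ has the sign of $H(e^{-u/k'})$, where
$$H(w)=\gamma+(1-\gamma)w-q-(1-q)w^{k'/k}.$$

The function $H$ is strictly concave on $(0,\infty)$, and $H(1)=0$. Since $G(0)=G(1)=0$, Rolle's theorem gives a second zero $w_0=e^{-u_0/k'}$ with $u_0\in(0,1)$. Thus $H$ is positive on $(w_0,1)$ and negative outside $[w_0,1]$.

It follows that $G$ decreases on $(-\infty,0]$, increases on $[0,u_0]$ and decreases on $[u_0,1]$. Hence $G\ge0$ on $(-\infty,1]$. Moreover $H'(1)<0$, which gives the lower bound on $k'$.

For the upper bound, we claim that for all $q\in(0,1)$ and $k>0$,
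$$\frac{1-q}{2k+1}\le1-\frac1{c_q(k)}\le\frac{1-q}{2k}. \tag{9}$$
Write $a=1-q$ and $y=1/k$, so that
$$c_q(k)=\frac1y\int_0^y\frac{ds}{q+ae^{-s}} .$$
Jensen's inequality and $\tanh(y/2)\le y/2$ give
$$\frac1{c_q(k)}\le q+a\,\frac{1-e^{-y}}y\le q+\frac{2a}{2+y}=1-\frac a{2k+1}.$$
The right inequality in (9) is trivial if $ay\ge2$. Otherwise $q+ae^{-s}\ge e^{-as}\ge(1-as/2)^2$ on $[0,y]$, and integration gives $c_q(k)\le1/(1-ay/2)$. This proves (9).

Applying (9) to both sides of $c_q(k)=c_\gamma(k')$ yields $(1-q)/(2k+1)\le(1-\gamma)/(2k')$. □

**Lemma 2.** *For every plan and every $y\in\mathbb R$,*
$$d_l^{t,\tau}\gamma_l^{t,\tau}y\ \le\ \Lambda_l^{t,\tau}(y)\ \le\ d_l^{t,\tau}\rho_{\gamma_l^{t,\tau}}(y).$$
*The upper bound is an equality if nobody has been removed from the cohort.*

*Proof.* We use induction on $\min\{t,\tau\}$. Both bounds are equalities when it is zero. For the step, write $d'$ and $\gamma'$ for the values at $(t-1,\tau-1)$, and $p,q$ for those at $(t,\tau)$. Convexity gives $\rho_{\gamma'}(pv)\le p\rho_{\gamma'}(v)$, with equality at $p=1$. Therefore
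$$\Lambda_l^{t,\tau}(y)\le d'\rho_{\gamma'}\big(p\rho_q(y)\big)\le d'p\,\rho_{\gamma'q}(y).$$
Similarly, $\Lambda_l^{t,\tau}(y)\ge d'\gamma'p\rho_q(y)\ge d'p\,\gamma'q\,y$. □

The lower bound shows that (4) and (5) imply the corresponding constraints on means. In particular, $k_0^*\le k^*$.

**Theorem 2 (Guarantee for Plans).** *Let $\boldsymbol d$ solve $\mathrm{LP}(k,\beta)$. Then the plan $\boldsymbol d$ satisfies (4) at every level $k'\ge\Psi(k)$. If $\beta>0$, it satisfies (5) at every level $k'\ge1/(2\beta\theta)$. Consequently:*

*(a) In every instance,*
$$k_0^*\le\Psi(k^{\rm LP})\le\Psi(k_0^{\rm ad})\le\Gamma\big(k_0^{\rm ad}+\tfrac12\big).$$

*(b) If a policy with renewal margin $\beta>0$ has index at most $k>0$ on every stock target, then*
$$k^*\le\max\Big\{\Psi(k),\ \frac1{2\beta\theta}\Big\}.$$

*Proof.* The terms with $\tau=0$ are the same in (4) and (6). For $\tau\ge1$, abbreviate $u=u_{jl}^\tau$, $d=d_l^{t_j,\tau}$ and $\gamma=\gamma_l^{t_j,\tau}$, and note that $\gamma\ge\gamma_l^{T,\tau}$. Lemma 2, the monotonicity of $c$, and Lemma 1 give
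$$k'\Lambda_l^{t_j,\tau}(u/k')\le\gamma d\,c_\gamma(k',u)\le\gamma d\,c_{\gamma_l^{T,\tau}}(k',u)\le\gamma d\,c_{q_l^\tau}(k,u).$$
Summing shows that (6) implies (4) at level $k'$.

For (5), put $y=1/(k'\theta_l^t)\le2\beta$. In the notation of the proof of Lemma 2,
$$\Lambda_l^{t-1,\tau-1}\big((1-p)y\big)\le d'(1-p)\rho_{\gamma'}(y)\le d'(1-p)\gamma'(e^y-1).$$
Comparing power series gives $(e^y-1)/y\le1/(1-y/2)\le1/(1-\beta)$. The left side of (5) is therefore at most $\bar R_l^t(\boldsymbol d)/(1-\beta)$, and (7) applies.

Statements (a) and (b) now follow from Theorem 1, Lemma 1 and the continuity of $\Psi$. □

**Remark 1 (Whole Employees).** The same guarantees are attained by an integer policy after a small shift of the targets. Admit $\lfloor d_l^{t,0}\rfloor$ newcomers and number the members of each cohort on entry, or at time $0$ for the initial cohorts. In period $t$, keep the survivors numbered at most $\lfloor d_l^{t,\tau}\rfloor$.

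The stocks at time $t$ are then independent with laws $\mathrm{Bin}(\lfloor d_l^{t,\tau}\rfloor,\gamma_l^{t,\tau})$. The removals from different cohorts are also independent binomials. Their log-moment generating functions are the upper bounds $d\rho_\gamma$ and $d'(1-p)\rho_{\gamma'}$ used above, with each count changed by less than one. Since $|\rho_\gamma(y)|\le|y|$, it suffices to raise each $U_j$ by $\sum_{l,\tau}|u_{jl}^\tau|$ and each $F_l^t$ by $M+1$.

## 4. Exactness of the Bound

Our first two examples describe an organization that may shrink only through attrition. Fix a pair $(l,\tau)$ with $\tau\ge1$, and write
$$n=\min\{T,\tau\},\qquad q=q_l^\tau,\qquad\gamma=\gamma_l^{T,\tau}.$$
The initial workforce is one cohort of $N$ employees in grade $l$, with time-in-grade $\tau-n$. Set $F\equiv0$, and add the targets $s_{l'}^{t,0}\le0$ for all $l'\ne l$ and all $t$. At any finite risk level, the thresholds then forbid all removals, even when they are imposed only in expectation.

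Let $X\sim\mathrm{Bin}(N,\gamma/q)$ be the size of the cohort at time $n-1$. Let $h=s_l^{n,0}$, and let $Y$ be the total headcount at time $n$.

**Theorem 3 (Exact Worst Case).** *Fix $T$, $M$, $L$, the retention probabilities and $k>0$. Over all initial stocks and targets satisfying (1),*
$$\sup\{k_0^*:\ k_0^{\rm ad}\le k\}=\Psi(k).$$
*The supremum is approached by instances with $F\equiv0$ and $k^{\rm ad}\le k$. For $L=1$, one headcount target and one productivity target suffice.*

*Proof.* The upper bound is Theorem 2(a). For the lower bound, choose $(l,\tau)$ attaining $\Psi(k)$ in (8). Add targets with violations
$$z_1=Y-N,\qquad z_2=(P-Y)/\Theta,\qquad\text{where } P=N-N\gamma\big(c_q(k)-1\big)-2 .$$

Let $a=qc_q(k)<1$. Consider the policy that removes nobody and hires only in period $n$, with $h=\lfloor N-aX\rfloor\ge0$. It satisfies
$$\mathbb E\big[e^{z_1/k}\mid X\big]=e^{(aX+h-N)/k}\le1 .$$
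It also has $\mathbb EY\ge N\gamma+N-aN\gamma/q-1=P+1$, so $\mu[P-Y]$ is finite. Choose $\Theta$ large enough that $\mu[z_2]\le k$. All other constraints hold surely, so $k^{\rm ad}\le k$.

Now take a plan that satisfies (4) at level $k'$ and meets the thresholds in expectation. Let $m$ be the mean number of its hires present at time $n$. The plan removes nobody, so Lemma 2 gives
$$N\gamma\,c_\gamma(k')+m\le N,\qquad N\gamma+m\ge P .$$
Subtracting yields $c_\gamma(k')\le c_q(k)+2/(N\gamma)$. Hence $\liminf_{N\to\infty}k_0^*\ge\Psi_{q,\gamma}(k)=\Psi(k)$. □

### Decision Rules

A common way to add adaptivity is to make decisions affine or polynomial functions of past observations. We say that a policy has *degree $r$* if its numbers of newcomers are polynomials of degree at most $r$ in the earlier stocks. Its retention decisions are unrestricted.

**Theorem 4.** *Fix $T$, $M$, $L$, the retention probabilities, a degree $r$ and $\epsilon\in(0,1)$. There exist $k>0$ and an instance with $k^{\rm ad}\le k$ that has the following property. Every policy of degree $r$ that meets the thresholds in expectation has index at least $(1-\epsilon)\Psi(k)$ on some stock target.*

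*Proof.* See Appendix A.1. □

By Theorem 2, a plan attains $\Psi(k)$ on this instance. The policy attaining $k$ hires only when attrition has been above average. A bounded nonnegative polynomial of fixed degree cannot imitate this rule without hiring too many people on average.

### A Stationary Organization

A large gap also arises when the targets are the same in every period.

**Proposition 1.** *Fix $L=1$, $M\ge T$, $F\equiv0$ and a constant retention probability $q$. Start with $N$ employees of time-in-grade $0$. For each $t\in[T]$, impose targets with violations $\pm(Y_t-N)-\sigma N$, where $Y_t$ is the headcount. As $\sigma\to0$ and $\sigma N\to\infty$,*
$$k^{\rm ad}\le(1+o(1))\frac{q(1-q)}{2\sigma},\qquad k_0^*\ge(1-o(1))\,\frac{1-q^{2T}}{1-q^2}\cdot\frac{q(1-q)}{2\sigma}.$$

*Proof.* See Appendix A.2. □

For $q=0.9$ and $T=5$, the ratio of these bounds is about $3.43$, against $\Gamma\approx4.10$.

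## 5. Planning without Organizational Renewal

The margin in Theorem 2(b) cannot be dropped. Take $L=T=M=2$, retention probabilities $1/2$, $F\equiv0$ and $\theta_l^t\equiv1$. Start with $N$ employees in grade 1, at time-in-grade $0$. Add targets that forbid newcomers in period 1 and require grade 1 to be empty at time 2. All $S\sim\mathrm{Bin}(N,1/2)$ survivors must then leave grade 1 in period 2.

For $\sigma>0$, let $\kappa=\mu[S-N(1/2+\sigma)]$, which tends to infinity as $\sigma\to0$. Add a target with violation $(s_2^{2,0}-N(1/2+\sigma))/\kappa$. The policy $s_2^{2,0}=S$ shows that $k^{\rm ad}\le1$. A plan must have $d_2^{2,0}\le N(1/2+\sigma)$, so its dismissal constraint forces $k^*\ge\kappa$.

One might hope to close this gap with a richer tractable model. The next theorem shows that no such model works for all instances, unless P = NP.

**Theorem 5 (Hardness).** *Fix an integer $C\ge2$. Consider instances with $T=M=2$, retention probabilities $1/2$, $F\equiv0$, $\theta_l^t\equiv1$, and general stock targets with coefficients in $[-1,1]$. Let the initial headcount $W$ be at least $9L^2$ and at most polynomial in $L$. It is NP-hard to distinguish between the following cases:*

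*(a) $k^{\rm ad}\le1$;*

*(b) $k^{\rm ad}\ge C$, even after every $U_j$ and every $F_l^t$ is raised by $\sqrt W$.*

**Remark 2.** The allowance $\sqrt W$ covers the shifts in Remark 1, so the hardness is not caused by rounding. These instances have $\Gamma=3/2$ and $\Psi(1)\le9/4$. If $k^{\rm ad}$ were replaced by $k_0^{\rm ad}$ and $C\ge3$, then $\mathrm{LP}(1,0)$ would be feasible in case (a) and infeasible in case (b).

*Proof of Theorem 5.* A Label Cover instance consists of a bipartite graph on $\mathcal W\cup\mathcal V$, label sets $\mathcal A$ and $\mathcal B$, and a map $\pi_e:\mathcal A\to\mathcal B$ for each edge. Labels $a_w\in\mathcal A$ and $b_v\in\mathcal B$ satisfy the edge $e=(w,v)$ if $\pi_e(a_w)=b_v$.

We use the following known result (Arora et al. 1998, Raz 1998; see Feige 1998 for regularity). For every $\epsilon>0$, there are fixed label sets for which it is NP-hard to distinguish whether some labeling satisfies every edge or no labeling satisfies more than a fraction $\epsilon$ of the edges. This holds even when all vertices in $\mathcal V$ have the same degree $\Delta$.

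*Construction.* Set
$$\epsilon=\frac1{24C},\qquad L=2|\mathcal V||\mathcal B|+|\mathcal W|,\qquad\eta=\frac1{|\mathcal W|+|\mathcal V|},$$
$$\sigma=\frac{\eta\epsilon}4,\qquad N=\Big\lceil\Big(\frac{8L|\mathcal A|}{\eta\sigma}\Big)^2\Big\rceil .$$
For each $i\in\mathcal V\times\mathcal B$, create a feeder grade with $N$ employees of time-in-grade $0$, and an empty grade directly above it. For each $w\in\mathcal W$, create an empty manager grade. Then $N\le W\le LN$, so
$$3L\le\sqrt W\le\eta\sigma N/8. \tag{10}$$

Let $S_i$ be the number of original employees in feeder $i$ at time 1. Let $n_i$ be the number of period-2 newcomers to the grade above it, and $y_w$ the number of period-2 newcomers to manager grade $w$. The stock targets have the following violations:

1. the total number of newcomers in period 1;
2. the total headcount of the feeder grades at time 2;
3. $z_{w,a}=\frac1\Delta\big(\sum_{e=(w,v)}n_{v,\pi_e(a)}-y_w\big)$, for each $w\in\mathcal W$ and $a\in\mathcal A$;
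4. $z_*=\eta\big(\frac1\Delta\sum_wy_w-|\mathcal V|N(\frac12+\sigma)\big)$.

*If no labeling satisfies more than a fraction $\epsilon$, then (a) holds.* Hire and remove nobody in period 1. In period 2, promote all survivors and set
$$n_i=S_i,\qquad y_w=\max_{a\in\mathcal A}\sum_{e=(w,v)}S_{v,\pi_e(a)} .$$
Every violation except $z_*$ is surely nonpositive.

For $\alpha\in\mathcal A^{\mathcal W}$, let $\lambda^\alpha_{v,b}$ be the fraction of the edges $e=(w,v)$ at $v$ with $\pi_e(\alpha_w)=b$. Then $\sum_b\lambda^\alpha_{v,b}=1$. Giving each $v$ its most frequent label shows that
$$\sum_i(\lambda_i^\alpha)^2\le\sum_v\max_b\lambda_{v,b}^\alpha\le\epsilon|\mathcal V| .$$
Moreover,
$$z_*=\eta\max_\alpha\sum_i\lambda_i^\alpha\Big(S_i-\frac N2\Big)-\eta\sigma|\mathcal V|N .$$

The $S_i$ are independent, and $\mathbb Ee^{y(S_i-N/2)}=\cosh(y/2)^N\le e^{Ny^2/8}$. Bounding the maximum of the exponentials by their sum gives
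$$\mathbb Ee^{z_*}\le|\mathcal A|^{|\mathcal W|}\exp\Big(|\mathcal V|N\Big(\frac{\eta^2\epsilon}8-\eta\sigma\Big)\Big)=|\mathcal A|^{|\mathcal W|}e^{-|\mathcal V|N\eta\sigma/2}\le1 .$$
The last step uses $N\eta\sigma/2\ge L|\mathcal A|$. Hence $k^{\rm ad}\le1$.

*If labels $(a_w)$ and $(b_v)$ satisfy every edge, then (b) holds.* Put $K=\sqrt W$, and take any policy with all indices at most $k>0$ in the relaxed instance. Let $I=\{(v,b_v):v\in\mathcal V\}$. Define $\mathbb Q$ by raising the first-period retention probability of the feeders in $I$ to $1/2+2\sigma$. Since $\mathrm{kl}(1/2+\delta\|1/2)\le4\delta^2$,
$$D:=\mathcal D(\mathbb Q\|\mathbb P)\le16\sigma^2|\mathcal V|N .$$
By (3), each original violation has mean at most $K$ under $\mathbb P$, and at most $K+kD$ under $\mathbb Q$.

First-period decisions have the same law under both measures. By target 1 and the first-period thresholds, the expected number removed in period 1 from the feeders in $I$ is at most $(|\mathcal V|+1)K\le K/\eta$. Therefore
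$$\mathbb E_{\mathbb Q}\sum_{i\in I}S_i\ge|\mathcal V|N\Big(\frac12+2\sigma\Big)-\frac K\eta .$$

Let $x_i$ be the number of the $S_i$ employees kept in grade in period 2. Target 2 gives $\mathbb E_{\mathbb Q}\sum_ix_i\le2(K+kD)$. The period-2 dismissal violation of feeder $i$ is at least $S_i-x_i-n_i$. Since every edge is satisfied, we have the identity
$$\sum_{i\in I}S_i-|\mathcal V|N\Big(\frac12+\sigma\Big)=\sum_{i\in I}x_i+\sum_{i\in I}(S_i-x_i-n_i)+\sum_wz_{w,a_w}+\frac{z_*}\eta .$$
Taking expectations under $\mathbb Q$ gives
$$|\mathcal V|N\sigma-\frac K\eta\le\Big(2+|\mathcal V|+|\mathcal W|+\frac1\eta\Big)(K+kD)\le\frac3\eta(K+kD).$$

By (10), $4K/\eta\le|\mathcal V|N\sigma/2$. Hence $\sigma/2\le48k\sigma^2/\eta$, that is, $k\ge\eta/(96\sigma)=C$. □

## 6. Conclusions

With dismissal thresholds in expectation, the worst-case cost of planning in advance is exactly $\Psi$. It depends only on the horizon and the retention profile, and it persists in arbitrarily large organizations. For a particular instance, a planner can compute $k^{\rm LP}$ alongside $k^*$ to obtain a limit on what any revision of the plan could gain.

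JLS found numerically that limited organizational renewal raises risk. Our results show that renewal also affects how well one can plan. Their model has a guarantee against every policy with a positive renewal margin. Without a margin, constant-factor approximation is NP-hard for general linear targets. We leave open whether this hardness persists with only one headcount, budget and productivity target per period and one span-of-control target per manager grade and period.

## A. Deferred Proofs

### A.1. Proof of Theorem 4

Use the one-cohort construction of Section 4, with $(l,\tau)$ attaining $\Gamma$. Take $\sigma>0$ small, and then $N$ large enough that $1+\sqrt N<N\sigma^2$. The constants in $O(\cdot)$ depend only on $q$, $\gamma$, $r$ and $\epsilon$.

Add the targets $s_l^{t,0}\le0$ for $t<n$, and three targets with violations
$$z_1=N(\gamma-\sigma)-Y,\qquad z_2=\frac{Y-N(\gamma+\sigma^2)}\Theta,\qquad z_3=\frac{h-N}\sigma .$$
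For $\Theta\ge1$, these satisfy (1). Let
$$k=\Big(1+\frac\epsilon2\Big)\frac{\gamma(1-q)}{2\sigma}.$$

*A policy of level $k$.* Put $m=\lceil N\gamma/q\rceil\le N$, remove nobody, and hire only $h=(m-X)^+$. Then $z_3\le0$ surely. Also $\mathbb Eh\le1+\sqrt N<N\sigma^2$, so $\mu[z_2]\le k$ for large $\Theta$.

With $y=1/k$, we have $-y\le\rho_q(-y)\le0$. Hence
$$\begin{aligned}\log\mathbb E[e^{yz_1}\mid X]&=yN(\gamma-\sigma)+X\rho_q(-y)-y(m-X)^+\\&\le yN(\gamma-\sigma)+\frac{N\gamma}q\,\rho_q(-y)\\&=N\Big(-\sigma y+\frac{\gamma(1-q)}2y^2+O(y^3)\Big).\end{aligned}$$
This is negative for small $\sigma$, so $k^{\rm ad}\le k$.

*Policies of degree $r$.* Suppose such a policy meets the thresholds in expectation and has all stock indices at most $k'\in(0,\infty)$. We show that
$$k'\ge(1-O(\sigma))\frac{\gamma(1-\gamma)}{2\sigma}. \tag{11}$$
We may assume $k'\le1/\sigma$. Almost surely, the policy removes nobody and hires nobody before period $n$. Thus $h$ is a polynomial of degree at most $r$ in the past sizes of the initial cohort.

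For $g\in[0,1]$, define $\mathbb Q_g$ as follows. Each employee independently survives through period $n$ with probability $g$. Conditional on leaving by then, the employee's resignation date has the same law as under $\mathbb P$. Then $\mathbb Q_\gamma=\mathbb P$ and $\mathcal D(\mathbb Q_g\|\mathbb P)=N\,\mathrm{kl}(g\|\gamma)$.

Write each cohort size as a sum of survival indicators. Every term in the expansion of $h$ involves at most $r$ employees, and each employee's law is affine in $g$. Hence
$$f(g):=\mathbb E_{\mathbb Q_g}h/N$$
is a polynomial of degree at most $r$, and it is nonnegative on $[0,1]$.

Applying (3) to $z_3$ gives $f(g)\le1+\mathrm{kl}(g\|\gamma)=O(1)$ on $[0,1]$. All norms on the polynomials of degree at most $r$ are equivalent, so $|f''|=O(1)$ there. The target $z_2$ gives $f(\gamma)\le\sigma^2$. By nonnegativity and Taylor's theorem,
$$f(\gamma-2\sigma)\le f(\gamma-2\sigma)+f(\gamma+2\sigma)\le2f(\gamma)+O(\sigma^2)=O(\sigma^2).$$

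Now apply (3) to $z_1$ under $\mathbb Q_{\gamma-2\sigma}$. This gives
$$\sigma-O(\sigma^2)\le k'\,\mathrm{kl}(\gamma-2\sigma\|\gamma)=k'\,\frac{2\sigma^2}{\gamma(1-\gamma)}\,(1+O(\sigma)),$$
which proves (11). The argument does not use the integrality of $h$.

The right side of (11) equals $(1-O(\sigma))\Gamma k/(1+\epsilon/2)$, and Lemma 1 gives $\Psi(k)\le(1+O(\sigma))\Gamma k$. For small $\sigma$, it follows that $k'\ge(1-\epsilon)\Psi(k)$. □

### A.2. Proof of Proposition 1

*Policies.* Remove nobody, and hire $\lfloor N-qY_{t-1}\rfloor$ employees in period $t$. Since $Y_t\le N+(1-q)Y_{t-1}$, induction gives $Y_t\le N/q$. The number hired is therefore never negative.

Put $b(y)=\rho_q(y)-qy\ge0$ and $G_t(y)=\log\mathbb Ee^{y(Y_t-N)}$. Conditioning on $Y_{t-1}$ gives
$$G_t(y)\le|y|+\log\mathbb Ee^{b(y)Y_{t-1}}=|y|+Nb(y)+G_{t-1}(b(y)).$$
The first inequality also gives $G_t(y)\le|y|+Nb(y)/q$, which holds for $t=0$ as well. Applying this to $G_{t-1}(b(y))$ yields, as $y\to0$,
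$$G_t(y)\le\tfrac12Nq(1-q)y^2+O\big(|y|+N|y|^3\big).$$
Both targets hold at level $k$ if $G_t(\pm1/k)\le\sigma N/k$. Since $\sigma\to0$ and $\sigma N\to\infty$, this is so for some $k=(1+o(1))q(1-q)/(2\sigma)$.

*Plans.* A plan that meets the thresholds in expectation removes nobody. If it satisfies (4) at level $k$, its mean headcounts are $N(1+O(\sigma))$. Its hires are therefore $h_i=N(1-q+O(\sigma))$ for $i\in[T]$. Put $h_0=N$. Adding the two constraints at time $T$ and using the equality case of Lemma 2 gives
$$\sum_{i=0}^{T-1}h_i\,k\big[\rho_{q^{T-i}}(1/k)+\rho_{q^{T-i}}(-1/k)\big]\le2\sigma N .$$

Each term is positive and decreasing in $k$, so $k\to\infty$ as $\sigma\to0$. The left side is then $(1+o(1))NV/k$, where
$$V=q^T(1-q^T)+(1-q)\sum_{i=1}^{T-1}q^i(1-q^i)=q(1-q)\,\frac{1-q^{2T}}{1-q^2}.$$
Hence $k\ge(1-o(1))V/(2\sigma)$. □
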